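# Generic Turnpike Theorems for Convex Problems on Groups and Networks

Claude

*Autonomous unpublished manuscript*

We study approximate solutions of optimization problems in which time is replaced by an infinite finitely generated group $G$. The states belong to a closed convex bounded subset $K$ of a Banach space, with at least two points. The cost is convex, bounded, uniformly continuous, translation invariant and of finite range. We show that a generic cost has the turnpike property for every choice of the range if and only if $G$ is supramenable. In particular, the generic turnpike theorem holds on every lattice $\mathbb Z^d$. On a group which is not supramenable, even a solvable one, the property fails on a nonempty open set of costs as soon as the range is large enough. For site-dependent costs on infinite connected graphs of bounded degree we prove the corresponding criterion, in terms of embedded binary trees.

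*Keywords:* Turnpike property, Banach space, convex function, generic function, supramenable group, network

*2020 Mathematics Subject Classification:* 49J99, 90C25, 43A07

## 1. Introduction

Throughout the paper $K$ is a closed convex bounded subset of a real Banach space $(X,\|\cdot\|)$ and has at least two points. Let $\Gamma$ be an infinite connected graph of bounded degree, with vertex set $V$ and path metric $d$. For a vertex or a set of vertices $F$, the set of vertices within distance $r$ of $F$ is denoted by $B(F,r)$. Fix an integer $R\ge1$ and sets $S_g$, called *windows*, such that
$$g\in S_g\subset B(g,R),\qquad g\in V.$$
A *cost* is a family $v=(v_g)_{g\in V}$ of convex functions $v_g:K^{S_g}\to\mathbb R$ subject to the following condition. Finite products of copies of $X$ carry the maximum norm.

**Assumption 1.1.** The functions $v_g$ are uniformly bounded and have a common modulus of uniform continuity.

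For a *configuration* $x\in K^V$ we write $v_g(x)$ for the value of $v_g$ at $x|_{S_g}$. The costs form a complete metric space $\mathfrak A$ with
$$\rho(u,v)=\sup\{|u_g(x)-v_g(x)|:\ g\in V,\ x\in K^V\}.$$
For a finite set $\Lambda\subset V$ put $\Lambda^*=\{g:S_g\cap\Lambda\ne\emptyset\}$. Our subject is the family of problems
$$I(v,\Lambda,z):=\sum_{g\in\Lambda^*}v_g(z)\to\min,\qquad z\in K^V,\quad z=x\ \text{ on }V\setminus\Lambda. \tag{P}$$

The main case is that of a Cayley graph of an infinite finitely generated group $G$, with identity $e$, the left invariant word metric, and $S_g=gS$ for a finite set $S\ni e$. A cost is then *autonomous* if $v_g(x)=v_e((x_{gs})_{s\in S})$ for all $g$ and $x$. The autonomous costs form a closed subspace $\mathfrak A_G$ of $\mathfrak A$.

For $G=\mathbb Z$ and $S=\{0,1\}$, problem (P) is the minimization of $\sum v(x_i,x_{i+1})$ with fixed endpoints. Its turnpike property says that, away from the endpoints, approximate solutions stay near a state which depends only on the cost; see McKenzie [6] and the survey [13]. Zaslavski [14] proved that a generic convex cost has this property, with no compactness assumption on $K$. He treated nonautonomous problems in [15].

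In discretized continuum mechanics and in network optimization the unknowns are indexed by a lattice or a graph. The boundary of $\Lambda$ then has unbounded size, and it is natural to ask on which index sets a typical convex problem still forgets its boundary data. Strict convexity is not enough, even on $\mathbb Z^2$ with $K=[-1,1]$ (Example 5.1).

Rebeschini and Tatikonda [8] and Shin, Anitescu and Zavala [11] proved decay of sensitivity on graphs for smooth finite dimensional problems under strong convexity or second order conditions. For lattice spin systems, generic uniqueness of the translation invariant ground state measure is classical (see [2]), but it does not exclude ground states which are not invariant. Jonasson and Steif [4] showed that, among quasi-transitive graphs, the amenable ones are those on which the Ising model has no phase transition in a nonzero field.

The averaging argument in [14] also suggests that amenability is the relevant condition. We show that the exact condition is a stronger one. Following Rosenblatt [10], a group $G$ is *supramenable* if every nonempty $A\subset G$ has measure one for some invariant finitely additive measure on the subsets of $G$, with values in $[0,\infty]$.

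Denote the infimum in (P) by $\sigma(v,\Lambda,x)$. A configuration $x$ is *$(v,\delta)$-optimal on* $\Lambda$ if
$$I(v,\Lambda,x)\le\sigma(v,\Lambda,x)+\delta.$$
It is then $(v,\delta)$-optimal on each subset of $\Lambda$. A *ground state* is a configuration which is $(v,0)$-optimal on every finite set.

**Definition 1.2.** A cost $v$ has the *turnpike property*, with turnpike $y\in K^V$, if for each $\epsilon>0$ there are $\delta>0$ and an integer $N\ge1$ such that $\|x_g-y_g\|\le\epsilon$ whenever $g\in V$ and $x$ is $(v,\delta)$-optimal on a finite set containing $B(g,N)$.

It has the *stable turnpike property* if $\delta$ and $N$ can be chosen so that the same conclusion holds whenever $u\in\mathfrak A$, $\rho(u,v)\le\delta$, $x$ is $(u,\delta)$-optimal on a finite set $\Lambda$, and
$$\|x_h-y_h\|\le\delta,\qquad h\in B(g,N)\setminus\Lambda.$$

The stable property implies the ordinary one. It allows site-dependent perturbations of the cost, and it says that no boundary layer appears where the boundary data are close to the turnpike.

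**Theorem 1.3.** *Let $G$ be an infinite finitely generated group.*

(i) *Assume that $G$ is supramenable. Then for every finite $S\ni e$ there is a countable intersection $\mathfrak F$ of open dense subsets of $\mathfrak A_G$ such that each $v\in\mathfrak F$ has the stable turnpike property. The turnpike is the only ground state of $v$ and has a constant value $y_v\in K$. Every minimizing sequence of the function $\xi\mapsto v_e(\xi,\dots,\xi)$ on $K$ converges to $y_v$.*

(ii) *Assume that $G$ is not supramenable. Then there is a finite set $S_0\ni e$, independent of $K$, such that for every finite $S\supset S_0$ the space $\mathfrak A_G$ contains a nonempty open set of costs without the turnpike property.*

For general graphs we need a geometric notion. An *$H$-tree of depth $n$* is an injective map from the vertices of the full rooted binary tree of depth $n$ into $V$ which sends adjacent vertices to points at distance at most $H$. We identify it with its image. The graph $\Gamma$ is *branching* if, for some integer $H$, it has $H$-trees of every finite depth.

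**Theorem 1.4.** *Let $\Gamma$ be an infinite connected graph of bounded degree.*

(i) *If $\Gamma$ is not branching, then for every choice of $R$ and of the windows there is a countable intersection $\mathfrak F$ of open dense subsets of $\mathfrak A$ such that each $v\in\mathfrak F$ has the stable turnpike property. The turnpike is the only ground state of $v$.*

(ii) *If $\Gamma$ has $H$-trees of every finite depth and $S_g\supset B(g,H)$ for all $g$, then $\mathfrak A$ contains a nonempty open set of costs without the turnpike property.*

An $H$-tree of depth $n$ has $2^n$ leaves in a ball of radius $nH$. Hence Theorem 1.4(i) covers all graphs of uniformly subexponential growth. It also covers some graphs of exponential growth (Example 5.2).

Groups of subexponential growth are supramenable, and groups containing a free semigroup on two generators are not [10]. Thus Theorem 1.3(ii) applies to the solvable group generated by $t\mapsto2t$ and $t\mapsto t+1$. By Chou [1], a finitely generated elementary amenable group is virtually nilpotent or contains such a semigroup. Among infinite groups of this class, the generic turnpike theorem therefore holds for all $S$ exactly in the virtually nilpotent case. For $K=[0,1]$ the open set in Theorem 1.3(ii) contains smooth strongly convex costs, since these are dense.

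Section 2 contains preliminary results. In Section 3 we prove the assertions (i). We combine the norm perturbation of [14] with approximate support prices, as in [6], and flatten the cost near the turnpike, so that a contour estimate in the spirit of Peierls [7] applies. In Section 4 we prove the assertions (ii). The main difficulty there is that an autonomous cost cannot be told where a tree lies. We encode the tree in the configuration itself, in a form which a convex function can decode. Section 5 contains the two examples.

## 2. Preliminary results

Set
$$D=\operatorname{diam}K,\qquad m=\sup_{g\in V}|B(g,R)|,\qquad t_+=\max\{t,0\}.$$
Each window has at most $m$ points, and each point lies in at most $m$ windows. For $\xi\in K$ let $\bar\xi$ be the constant configuration with value $\xi$. For an autonomous cost put
$$\mu(v)=\inf\{v_e(\bar\xi):\xi\in K\}.$$

**Proposition 2.1.** *For a finitely generated group $G$ the following are equivalent: $G$ is not supramenable; its Cayley graph is branching; for some $H$ its Cayley graph has an $H$-tree of infinite depth.*

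**Proof.** Kellerhals, Monod and Rørdam [5, Proposition 3.4] proved that $G$ is not supramenable if and only if there is an injective Lipschitz map from the free group $\mathbb F_2$ into $G$. The Cayley graph of $\mathbb F_2$ contains the infinite binary tree. Conversely, coding each letter of a reduced word by two binary digits gives an injective Lipschitz map of $\mathbb F_2$ into that tree. So the first and third conditions are equivalent. If there are $H$-trees of all finite depths, translate their roots to $e$ and apply König's lemma to obtain an infinite one. □

The next proposition is a uniform version of the standard passage from expansion to paradoxical sets and trees; compare [5, Section 3].

**Proposition 2.2.** *Assume that $\Gamma$ is not branching and let $\kappa>0$. There is an integer $N\ge1$ such that for each $A\subset V$ and each $a\in A$ some nonempty set $F\subset A\cap B(a,N)$ satisfies*
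$$|(A\cap B(F,2R))\setminus F|\le\kappa|F|. \tag{2.1}$$

**Proof.** Choose an integer $k$ with $(1+\kappa)^k\ge3$ and set $H=2Rk$. Choose $n$ such that there is no $H$-tree of depth $n$, and set $N=(n+1)H$. Suppose that the assertion fails for some $A$ and $a$.

Put $U=A\cap B(a,nH)$. For a nonempty $F\subset U$ define $F_0=F$ and $F_{j+1}=A\cap B(F_j,2R)$. For $j<k$ the set $F_j$ lies in $A\cap B(a,N)$, so $|F_{j+1}|\ge(1+\kappa)|F_j|$. Hence
$$|(A\cap B(F,H))\setminus\{a\}|\ge3|F|-1\ge2|F|.$$
Hall's marriage theorem, applied to two copies of $U$, gives pairwise disjoint two-point sets
$$C(g)\subset(A\cap B(g,H))\setminus\{a\},\qquad g\in U.$$
Take $a$ as the root and the points of $C(g)$ as the children of $g$. The first $n$ generations remain in $U$. No point occurs twice, because each point has at most one parent and $a$ has none. We obtain an $H$-tree of depth $n$, a contradiction. □

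A cost is *$L$-Lipschitz* if all its components are.

**Proposition 2.3.** *Lipschitz costs are dense in $\mathfrak A$, and autonomous Lipschitz costs are dense in $\mathfrak A_G$. The components of an $L$-Lipschitz cost extend to convex $L$-Lipschitz functions on $X^{S_g}$.*

**Proof.** The function
$$v_g^L(\zeta)=\inf\{v_g(\zeta')+L\|\zeta-\zeta'\|:\zeta'\in K^{S_g}\},\qquad\zeta\in X^{S_g},$$
is convex and $L$-Lipschitz. It extends $v_g$ if $v_g$ is $L$-Lipschitz. Let $|v_g|\le C$ for all $g$. For $\zeta\in K^{S_g}$ the infimum may be restricted to $\|\zeta-\zeta'\|\le2C/L$. By Assumption 1.1, $\rho(v^L,v)\to0$ as $L\to\infty$. The construction preserves autonomy. □

**Proposition 2.4.** *Let $v$ be an $L$-Lipschitz cost, $\eta>0$ and $\emptyset\ne E\subset V$. Assume that either $E$ is finite, or $v$ is autonomous and $E=G$. Then there are $y\in K^V$ and $(m+1)L$-Lipschitz affine functions $b_g$ on $X^{S_g}$, $g\in E$, such that:*

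(a) *$v_g-b_g\ge-\eta$ on $K^{S_g}$, and $v_g(y)-b_g(y)\le\eta$;*

(b) *if $F$ is finite and $F^*\subset E$, then $\sum_{g\in F^*}b_g(x)$ does not depend on $x|_F$.*

*In the second case $y$ is constant, the family $(b_g)$ is autonomous, and $b_g(\bar\xi)\ge\mu(v)$ for all $\xi\in K$.*

**Proof.** Suppose that a continuous convex function $\Psi$ on a Banach space $Y$ is at least $\mu$ on a nonempty convex set $C$. Separating its open strict epigraph from $C\times\{\mu\}$ gives a continuous affine function $\ell$ with
$$\ell\le\Psi\ \text{ on }Y,\qquad\ell\ge\mu\ \text{ on }C. \tag{2.2}$$

Extend the functions $v_g$ by Proposition 2.3. First let $E$ be finite. Apply (2.2) with
$$Y=\prod_{g\in E}X^{S_g},\qquad\Psi((\zeta^g)_g)=\sum_{g\in E}v_g(\zeta^g),\qquad C=\{(x|_{S_g})_{g\in E}:x\in K^V\},$$
and $\mu=\inf_C\Psi$. Write the linear part of $\ell$ as $\sum_gp_g(\zeta^g)$. The constant term of $\ell$ is at most $\sum_g\inf(v_g-p_g)$, where the infima are taken over $X^{S_g}$. Thus these infima are finite, and the functions $\ell_g=p_g+\inf(v_g-p_g)$ satisfy
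$$\ell_g\le v_g,\qquad\sum_{g\in E}\ell_g(x)\ge\mu\quad(x\in K^V). \tag{2.3}$$
The first inequality holds on all of $X^{S_g}$, so $\|p_g\|\le L$. Write $p_g(x)=\sum_{h\in S_g}p_{g,h}(x_h)$ and set
$$q_h=\sum_{g\in E:\ h\in S_g}p_{g,h}.$$
Then $\|q_h\|\le mL$.

Choose $y\in K^V$ with $\sum_{g\in E}v_g(y)\le\mu+\eta$. By (2.3), $v_g(y)-\ell_g(y)\le\eta$ for each $g\in E$. Apply (2.3) to $y$ with its coordinate $y_h$ replaced by $\xi\in K$. Since $\sum_g\ell_g(y)\le\mu+\eta$, we get $q_h(\xi-y_h)\ge-\eta$. Therefore
$$b_g(x)=\ell_g(x)-q_g(x_g-y_g) \tag{2.4}$$
satisfies (a) and is $(m+1)L$-Lipschitz. If $F^*\subset E$ and $h\in F$, the functional acting on $x_h$ in $\sum_{g\in F^*}b_g(x)$ is $q_h-q_h=0$. This proves (b).

In the second case apply (2.2) with $Y=X^S$, $\Psi=v_e$, $C=\{(\xi,\dots,\xi):\xi\in K\}$ and $\mu=\mu(v)$. Write the linear part of $\ell$ as $\sum_{s\in S}p_s(\zeta_s)$. Choose a constant configuration $y$ with $v_e(y)\le\mu+\eta$, and define $b_g$ by (2.4) with
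$$\ell_g(x)=\ell((x_{gs})_{s\in S}),\qquad q_g=\sum_{s\in S}p_s.$$
We have $\mu\le\ell_g(y)\le v_g(y)\le\mu+\eta$ and $q_g(\xi-y_g)=\ell_g(\bar\xi)-\ell_g(y)\ge-\eta$. This gives (a), and also $b_g(\bar\xi)=\ell_g(y)\ge\mu$. The Lipschitz bound and (b) follow as before. □

## 3. Proof of Theorems 1.3(i) and 1.4(i)

In this section $\Gamma$ is not branching. By Proposition 2.1, this includes the Cayley graphs of supramenable groups.

We call $w\in\mathfrak A$ *$(\epsilon,\delta,N)$-stable at* $a\in V$ if $\|x_a-x'_a\|\le\epsilon$ whenever the following hold:

- $u,u'\in\mathfrak A$ are within distance $\delta$ of $w$;
- $x$ is $(u,\delta)$-optimal on a finite set $\Lambda$, and $x'$ is $(u',\delta)$-optimal on $B(a,2N)$;
- $\|x_h-x'_h\|\le\delta$ for all $h\in B(a,N)\setminus\Lambda$.

This property is preserved when $\delta$ decreases or $N$ increases. If $w$ has it, then every cost within distance $\delta/2$ of $w$ is $(\epsilon,\delta/2,N)$-stable at $a$.

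Let $\mathfrak O(\epsilon)$ be the set of costs which, for some $\delta$ and $N$, are $(\epsilon,\delta,N)$-stable at every vertex. By the last remark it is open in $\mathfrak A$.

**Lemma 3.1.** *Let $L,\epsilon,\alpha>0$. There are $\delta>0$ and an integer $N\ge1$ with the following property. For each $L$-Lipschitz cost $v$ and each $E$ as in Proposition 2.4, there are convex $((m+1)L+1)$-Lipschitz functions $w_g$ on $K^{S_g}$, $g\in E$, such that $|w_g-v_g|\le\alpha$ and every $w\in\mathfrak A$ with these components on $E$ is $(\epsilon,\delta,N)$-stable at each $a$ satisfying $B(a,2N+R)\subset E$. If $v$ is autonomous and $E=G$, then $w$ is autonomous.*

**Proof.** Set
$$\eta=\frac\alpha4,\qquad\gamma=\min\Big\{1,\frac\alpha{2D}\Big\},\qquad L_1=(m+2)L,\qquad r=\min\Big\{\frac\epsilon3,\frac\eta{2L_1}\Big\},$$
$$\kappa=\frac{\gamma r}{2mL_1D},\qquad\delta=\frac{\gamma r}{4m+4}.$$
Let $N$ be given by Proposition 2.2. These numbers do not depend on $v$ or $E$.

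Take $y$ and $b_g$ from Proposition 2.4 and define
$$c_g=(v_g-b_g-2\eta)_+,\qquad w_g(x)=b_g(x)+c_g(x)+\gamma\|x_g-y_g\|. \tag{3.1}$$
Since $b_g+c_g=\max\{b_g,v_g-2\eta\}$, the function $w_g$ is convex and has the required Lipschitz constant. By (a),
$$v_g-2\eta\le w_g\le v_g+\eta+\gamma D,$$
so $|w_g-v_g|\le\alpha$. The function $v_g-b_g$ is $L_1$-Lipschitz and is at most $\eta$ at $y$. Hence
$$0\le c_g\le L_1D,\qquad c_g(x)=0\ \text{ if }\|x_h-y_h\|\le2r\text{ for all }h\in S_g. \tag{3.2}$$

Let $w\in\mathfrak A$ have the components (3.1) on $E$. We prove the following assertion.

(∗) *Let $s\in\{r,2r\}$, $B(a,N+R)\subset E$ and $\rho(u,w)\le\delta$. If $x$ is $(u,\delta)$-optimal on a finite set $\Lambda$ and $\|x_h-y_h\|\le s$ on $B(a,N)\setminus\Lambda$, then $\|x_a-y_a\|\le s$.*

Suppose instead that $a$ belongs to $A=\{h:\|x_h-y_h\|>s\}$. Choose a nonempty $F\subset A\cap B(a,N)$ satisfying (2.1). Then $F\subset\Lambda$ and $F^*\subset E$. Let $z$ equal $y$ on $F$ and $x$ elsewhere.

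If $g\in F^*$ and $c_g(z)>0$, then by (3.2) the window $S_g$ contains a point of $A\setminus F$. This point lies in $B(F,2R)$. By (2.1), there are at most $m\kappa|F|$ such $g$. The terms $b_g$ cancel by (b), and therefore
$$I(w,F,x)-I(w,F,z)\ge\gamma r|F|-L_1Dm\kappa|F|=\tfrac12\gamma r|F|.$$
On the other hand, $x$ is $(u,\delta)$-optimal on $F$ and $|F^*|\le m|F|$. Thus
$$I(w,F,x)-I(w,F,z)\le\delta+2m\delta|F|<\tfrac12\gamma r|F|.$$
This contradiction proves (∗).

Now let $B(a,2N+R)\subset E$, and let $x,x',\Lambda$ be as in the definition of stability. Apply (∗) with $s=r$ to $x'$ at each $h\in B(a,N)$. It gives $\|x'_h-y_h\|\le r$ on this ball. Since $\delta\le r$, we have $\|x_h-y_h\|\le2r$ on $B(a,N)\setminus\Lambda$. By (∗) with $s=2r$, $\|x_a-y_a\|\le2r$. Hence $\|x_a-x'_a\|\le3r\le\epsilon$. □

**Lemma 3.2.** *For each $\epsilon>0$ the set $\mathfrak O(\epsilon)$ is dense in $\mathfrak A$. In the group case $\mathfrak O(\epsilon)\cap\mathfrak A_G$ is dense in $\mathfrak A_G$.*

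**Proof.** The second assertion follows from Proposition 2.3 and Lemma 3.1 with $E=G$. For the first, prices are available only on finite sets, and we perturb the cost twice.

Let $v$ be $L$-Lipschitz and $\alpha>0$. Let $\delta_1,N_1$ be given by Lemma 3.1 for $L,\epsilon,\alpha$. Let $\delta_2,N_2$ be given by the same lemma for
$$(m+1)L+1,\qquad\epsilon,\qquad\min\{\alpha,\delta_1/2\}.$$
Put $N=\max\{N_1,N_2\}$ and $P=2N+R$. Fix $o\in V$ and define the finite sets
$$E_j=\{g:\ 2jP\le d(o,g)<2(j+2)P\},\qquad j\ge-1.$$
The sets with even $j$ form a partition of $V$, and so do those with odd $j$. Each ball $B(a,P)$ lies in some $E_j$: choose $j$ with $2jP\le d(o,a)-P<2(j+1)P$.

Apply Lemma 3.1 to $v$ on each set of the even partition. This gives an $((m+1)L+1)$-Lipschitz cost $w^1$ with $\rho(w^1,v)\le\alpha$. Next apply it to $w^1$ on each set of the odd partition. This gives a cost $w^2$ with $\rho(w^2,w^1)\le\min\{\alpha,\delta_1/2\}$.

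If $B(a,P)\subset E_j$ with $j$ odd, then $w^2$ is $(\epsilon,\delta_2,N_2)$-stable at $a$. If $j$ is even, then $w^1$ is $(\epsilon,\delta_1,N_1)$-stable at $a$, so $w^2$ is $(\epsilon,\delta_1/2,N_1)$-stable there. Thus $w^2\in\mathfrak O(\epsilon)$ and $\rho(w^2,v)\le2\alpha$. Proposition 2.3 completes the proof. □

**Proof of Theorem 1.4(i).** Define $\mathfrak F=\bigcap_{k\ge1}\mathfrak O(1/k)$. By Lemma 3.2 this is a countable intersection of open dense sets.

Let $v\in\mathfrak F$ and fix $o\in V$. For each $n\ge1$ choose a configuration $x^n$ which is $(v,1/n)$-optimal on $B(o,n)$. Stability shows that $(x^n_a)_n$ is a Cauchy sequence for each $a\in V$. Denote its limit by $y_a\in K$.

Let $\Lambda$ be finite and let $z=y$ outside $\Lambda$. Let $z^n$ equal $z$ on $\Lambda$ and $x^n$ elsewhere. For large $n$,
$$I(v,\Lambda,x^n)\le I(v,\Lambda,z^n)+1/n.$$
Passing to the limit, we see that $y$ is a ground state.

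Taking $u'=v$ and $x'=y$ in the definition of stability gives the stable turnpike property with turnpike $y$. That property forces every ground state to equal $y$. □

**Proof of Theorem 1.3(i).** Define $\mathfrak F=\mathfrak A_G\cap\bigcap_{k\ge1}\mathfrak O(1/k)$, a countable intersection of open dense subsets of $\mathfrak A_G$. By the preceding proof each $v\in\mathfrak F$ has the stable turnpike property and a unique ground state. Left translates of a ground state are ground states, so it has a constant value $y_v$.

For every $v\in\mathfrak A_G$, every finite $\Lambda$ and every $\xi\in K$ we have
$$\sigma(v,\Lambda,\bar\xi)\ge|\Lambda^*|\mu(v). \tag{3.3}$$
Indeed, let $v$ be Lipschitz and $z=\bar\xi$ outside $\Lambda$. For each $\eta>0$, Proposition 2.4 gives
$$I(v,\Lambda,z)\ge\sum_{g\in\Lambda^*}(b_g(z)-\eta)=\sum_{g\in\Lambda^*}(b_g(\bar\xi)-\eta)\ge|\Lambda^*|(\mu(v)-\eta).$$
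The general case follows from Proposition 2.3.

By (3.3), $\bar\xi$ is $(v,\delta)$-optimal on $\Lambda$ as soon as $|\Lambda^*|(v_e(\bar\xi)-\mu(v))\le\delta$. For $v\in\mathfrak F$, the turnpike property with $\Lambda=B(e,N)$ now shows that every minimizing sequence converges to $y_v$. □

## 4. Proof of Theorems 1.3(ii) and 1.4(ii)

Since $K$ is bounded and has at least two points, there is a continuous affine function $f:X\to\mathbb R$ with $\inf_Kf=0$ and $\sup_Kf=1$. A cost $\varphi$ for the state set $[0,1]$ will be called a *scalar cost*. It defines $v^\varphi\in\mathfrak A$ by $v^\varphi_g(x)=\varphi_g(f\circ x)$.

Set $\theta=1/25$, and for $A\subset V$ put
$$\Omega(A)=\{t\in[0,1]^V:\ |t_h-1_A(h)|\le\theta\text{ for all }h\in V\}.$$
We say that $\varphi$ *locks $A$ on a finite set $\Lambda$ with margin $c>0$* if $I(\varphi,\Lambda,\cdot)$ is affine on $\Omega(A)$, and the coefficient of $t_h$ in it is at most $-c$ for $h\in\Lambda\cap A$ and at least $c$ for $h\in\Lambda\setminus A$.

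**Lemma 4.1.** *Let $\varphi$ be a scalar cost and $c>0$. Assume that for each $N$ there are $A\subset V$ and $a\in A$ such that $\varphi$ locks both $A$ and $\emptyset$ on $B(a,N)$ with margin $c$. Then no $u\in\mathfrak A$ with*
$$\rho(u,v^\varphi)\le\frac{c\theta}{16m} \tag{4.1}$$
*has the turnpike property.*

**Proof.** Let $u$ satisfy (4.1), and let $\varphi$ lock a set $A$, possibly empty, on $\Lambda$ with margin $c$. Choose $x^0\in K^V$ with $|f(x^0_h)-1_A(h)|\le\theta/4$ for all $h$. Define
$$C=\{x\in K^V:\ x=x^0\text{ outside }\Lambda,\ f\circ x\in\Omega(A)\},\qquad\sigma_0=\inf_{x\in C}I(u,\Lambda,x).$$
We show that $\sigma_0=\sigma(u,\Lambda,x^0)$.

Let $0<\delta<c\theta/8$, and choose $x\in C$ with $I(u,\Lambda,x)\le\sigma_0+\delta$. Suppose that $|f(x_h)-1_A(h)|>\theta/2$ for some $h\in\Lambda$. Replacing $x_h$ by $x_h^0$ keeps the configuration in $C$ and lowers $I(v^\varphi,\Lambda,\cdot)$ by at least $c\theta/4$. At most $m$ terms change. By (4.1), $I(u,\Lambda,\cdot)$ is lowered by at least $c\theta/8>\delta$, which is impossible. Thus $|f(x_h)-1_A(h)|\le\theta/2$ for all $h$.

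It follows that $(1-\theta/2)x+(\theta/2)z\in C$ for every $z\in K^V$ which equals $x^0$ outside $\Lambda$. By convexity,
$$\sigma_0\le(1-\theta/2)(\sigma_0+\delta)+(\theta/2)I(u,\Lambda,z).$$
Letting $\delta\to0$ gives $I(u,\Lambda,z)\ge\sigma_0$, as claimed. So for every $\delta>0$ the set $C$ contains a configuration which is $(u,\delta)$-optimal on $\Lambda$.

Apply this to the sets $A$ and $\emptyset$ in the hypothesis. For all $N$ and $\delta>0$ we obtain a vertex $a$ and two configurations $x,x'$, both $(u,\delta)$-optimal on $B(a,N)$, with $f(x_a)-f(x'_a)\ge1-2\theta$. Since $f$ is Lipschitz, this contradicts the turnpike property. □

**Proof of Theorem 1.4(ii).** We construct pairwise disjoint finite $H$-trees $T_N$, $N\ge1$, with roots $a_N$, such that no leaf of $T_N$ lies in $B(a_N,N)$.

Let $Y$ be the union of the trees already chosen. Take $k$ with $2^k>|Y|$ and put $n=\sup_g|B(g,N)|$. An $H$-tree of depth $k+n$ contains $2^k$ disjoint subtrees of depth $n$, and one of them misses $Y$. Call its root $a_N$. Its levels $0,\dots,n$ are disjoint, so one of the levels $1,\dots,n$ misses $B(a_N,N)$. Truncating at this level gives $T_N$.

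If $g$ is a vertex of one of these trees and has children $g',g''$, put
$$\varphi_g(t)=\tfrac14t_g+\big(t_{g'}+t_{g''}-\tfrac32t_g-\tfrac14\big)_+.$$
For all other $g$ put $\varphi_g(t)=t_g/4$. This is a scalar cost.

On $\Omega(\emptyset)$ all the expressions in parentheses are negative. On $\Omega(T_N)$ they are positive for $g\in T_N$ and negative for $g$ in the other trees. So on $\Omega(T_N)$ the total coefficient of $t_h$ is $1/4$ if $h\notin T_N$. It is at most $1/4+1-3/2=-1/4$ if $h\in T_N$ is not a leaf. Thus $\varphi$ locks $T_N$ and $\emptyset$ on $B(a_N,N)$ with margin $1/4$, and Lemma 4.1 applies. □

This cost depends on the position of the trees. To obtain an autonomous cost we shall write a code word next to each vertex of a tree. The words of three children will together determine the position and the word of their parent. The next lemma provides room for these words.

**Lemma 4.2.** *Let $G$ be finitely generated and not supramenable. There is $\beta>0$ such that for every integer $p\ge2$ there are finite sets $W,Z\subset G$ and an infinite set $T\subset G$ with the following properties:*

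(a) *$|W|=p^2$, and $|gW\cap g'W|\le2$ whenever $g\ne g'$;*

(b) *$e\in Z$ and $|Z|\le(12p^8)^\beta$;*

(c) *$T$ is the vertex set of a rooted tree in which each $a\in T$ has exactly three children $a_1,a_2,a_3$, and these lie in $aZ$;*

(d) *for each $g\in G$ there is at most one $a\in T$ with $gW\cap aW\ne\emptyset$.*

**Proof.** We choose $W$ as in the proof of [5, Lemma 3.8]. Select $w_1,\dots,w_{p^2}$ successively so that
$$w_n\notin\{w_iw_j^{-1}w_l:\ i,j,l<n\}.$$
These points are distinct; let $W$ be their set. For $g\ne e$ consider the pairs $(w,gw)$ with both entries in $W$, and let $w_n$ be the entry of largest index occurring in them. If some pair $(w_j,w_i)$ did not contain $w_n$, then $g=w_iw_j^{-1}$ and $w_n=g^{\pm1}w_l$ with $i,j,l<n$, which is excluded. So each pair contains $w_n$, and there are at most two pairs. This proves (a).

Put $Q=WW^{-1}WW^{-1}$. Then $Q=Q^{-1}$ and $|Q|\le p^8$. Say that distinct points $a,a'$ *conflict* if $a^{-1}a'\in Q$. Each point conflicts with at most $p^8$ others. If $gW$ meets both $aW$ and $a'W$, then $a^{-1}a'\in Q$.

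By Proposition 2.1 there is an infinite $H$-tree in $G$. Choose $k$ with $6p^8\le2^k<12p^8$ and set
$$Z=B(e,kH),\qquad\beta=\log_2|B(e,H)|.$$
Then $|Z|\le|B(e,H)|^k=2^{k\beta}$, which gives (b).

For each vertex $a$ of the $H$-tree whose depth is divisible by $k$, choose three disjoint classes of $2p^8$ points among its descendants $k$ levels below. All the classes so obtained are pairwise disjoint.

We use Haxell's theorem [3]: if the vertices of a finite graph of maximum degree at most $\Delta$, where $\Delta\ge1$, are partitioned into classes of size at least $2\Delta$, then one vertex can be selected from each class so that no two selected vertices are adjacent. Apply it to the conflict graph on finitely many of our classes. By compactness of the product of all the classes, we can select one point from every class with no conflicts.

Denote the points selected from the three classes of $a$ by $a_1,a_2,a_3$. Fix one selected point as the root, and let $T$ consist of it and all its descendants under the maps $a\mapsto a_i$. Then (c) holds. No two points of $T$ conflict, which gives (d). □

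**Proof of Theorem 1.3(ii).** Fix a prime $p\ge23$ so large that
$$16(12p^8)^{2\beta}\le p^{\lfloor p/10\rfloor+1}, \tag{4.2}$$
and take $W,Z,T$ from Lemma 4.2.

*Step 1. Labels.* Put $q=4|Z|$ and
$$J=\{*\}\cup\big(\{1,2,3\}\times Z\times(\mathbb Z/q\mathbb Z)\big).$$
Then $|J|=12|Z|^2+1\le q^2$. Choose an injective map $(\alpha_1,\alpha_2):J\to(\mathbb Z/q\mathbb Z)^2$ and set $\alpha_3=\alpha_1+\alpha_2$. Any two of the three values determine the third. Hence
$$\tau\ne\tau'\ \Longrightarrow\ \alpha_i(\tau)=\alpha_i(\tau')\text{ for at most one }i. \tag{4.3}$$
Define $\lambda:T\to J$ recursively. The root has the label $*$, and
$$\lambda(a_i)=\big(i,\ a^{-1}a_i,\ \alpha_i(\lambda(a))\big),\qquad a\in T,\quad i=1,2,3. \tag{4.4}$$
A pair $(g,\tau)\in G\times J$ is called *genuine* if $g\in T$ and $\tau=\lambda(g)$.

*Step 2. Code words.* We use the polynomial code of Reed and Solomon [9]. Identify $W$ with $(\mathbb Z/p\mathbb Z)^2$. The graphs of the polynomials over $\mathbb Z/p\mathbb Z$ of degree at most $\lfloor p/10\rfloor$ have $p$ points each, and two distinct graphs share at most $p/10$ points. By (4.2) and Lemma 4.2(b), there are at least $|J|$ of them. We obtain sets $W_\tau\subset W$, $\tau\in J$, with
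$$|W_\tau|=p,\qquad|W_\tau\cap W_{\tau'}|\le p/10\quad(\tau\ne\tau'). \tag{4.5}$$
Define
$$A=\bigcup_{a\in T}aW_{\lambda(a)},\qquad M_{g,\tau}(t)=\frac1p\sum_{w\in W_\tau}t_{gw}.$$
The union is disjoint by Lemma 4.2(d).

Suppose that $(g,\tau)$ is not genuine. By Lemma 4.2(d), the set $gW_\tau$ meets at most one of the sets $aW_{\lambda(a)}$. If $a\ne g$, the intersection has at most $2\le p/10$ points by Lemma 4.2(a). If $a=g$, it has at most $p/10$ points by (4.5). Therefore, for $t\in\Omega(A)$,
$$\begin{aligned}&1-\theta\le M_{g,\tau}(t)\le1&&\text{if }(g,\tau)\text{ is genuine},\\&0\le M_{g,\tau}(t)\le\tfrac1{10}+\theta<\tfrac15&&\text{otherwise}.\end{aligned} \tag{4.6}$$

*Step 3. The cost.* For $g\in G$ and $\tau\in J$ set
$$\Phi_{g,\tau}(t)=\sum_{i=1}^3\sum_{s\in Z}\Big(M_{gs,(i,s,\alpha_i(\tau))}(t)-\frac15\Big)_+-\frac65M_{g,\tau}(t)-1, \tag{4.7}$$
$$\varphi_g(t)=\frac{t_g}{10p}+\sum_{\tau\in J}\big(\Phi_{g,\tau}(t)\big)_+. \tag{4.8}$$
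These functions are convex and Lipschitz. The function $\varphi_g$ depends only on the coordinates in $gS_0$, where $S_0=\{e\}\cup ZW$, and is the translate of $\varphi_e$. So $\varphi$ is an autonomous scalar cost for every finite $S\supset S_0$.

*Step 4. Locking.* On $\Omega(\emptyset)$ all the functions $\Phi_{g,\tau}$ are negative, so $\varphi_g(t)=t_g/(10p)$ there.

Now let $t\in\Omega(A)$. By (4.6), the term of (4.7) with indices $i,s$ is nonzero exactly when
$$gs\in T,\qquad\lambda(gs)=(i,s,\alpha_i(\tau)).$$
By (4.4), the parent of a vertex $gs$ with this label is $(gs)s^{-1}=g$. So the term is nonzero exactly when $g\in T$, the point $gs$ is the $i$-th child of $g$, and $\alpha_i(\lambda(g))=\alpha_i(\tau)$.

If $(g,\tau)$ is not genuine, then by (4.3) at most one term is nonzero, and
$$\Phi_{g,\tau}(t)\le\tfrac45-1<0.$$
If $(g,\tau)$ is genuine, exactly three terms are nonzero, and
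$$\Phi_{g,\tau}(t)\ge3\big(\tfrac45-\theta\big)-\tfrac65-1=\tfrac15-3\theta>0.$$
Consequently, on $\Omega(A)$ we have $\varphi_g(t)=t_g/(10p)$ for $g\notin T$, and
$$\varphi_a(t)=\frac{t_a}{10p}+\sum_{i=1}^3M_{a_i,\lambda(a_i)}(t)-\frac65M_{a,\lambda(a)}(t)-\frac85,\qquad a\in T.$$

All these functions are affine. If $h\notin A$, the total coefficient of $t_h$ is $1/(10p)$. If $h\in A$, then $h\in aW_{\lambda(a)}$ for exactly one $a\in T$. Besides $1/(10p)$, the variable $t_h$ then receives $-6/(5p)$ from $\varphi_a$, and $1/p$ from the parent of $a$ if there is one. Its total coefficient is at most
$$\frac1p\Big(\frac1{10}-\frac65+1\Big)=-\frac1{10p}.$$

Thus $\varphi$ locks both $\emptyset$ and the nonempty set $A$ on every finite set, with margin $1/(10p)$. By Lemma 4.1, no cost in some neighborhood of $v^\varphi\in\mathfrak A_G$ has the turnpike property. □

## 5. Examples

**Example 5.1.** *On $\mathbb Z^2$, with $K=[-1,1]$, there is an autonomous cost with strictly convex $v_e$ and without the turnpike property.*

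Let $S$ consist of the origin and its four neighbors. Consider the symmetric operator
$$(Px)_{n,j}=x_{n+1,j}+x_{n-1,j}-\tfrac12(x_{n,j+1}+x_{n,j-1}).$$
Put $\omega(s)=\arccos(\tfrac12\cos s)$ and define
$$z_{n,j}=\frac1{2\pi}\int_{-\pi}^\pi\cos(n\omega(s))\cos(js)\,ds,\qquad E_{n,j}=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin(n_+\omega(s))}{\sin\omega(s)}\cos(js)\,ds.$$
Direct calculation gives $Pz=0$, $z_{0,0}=1$, $|z|\le1$, $PE=1_{\{(0,0)\}}$ and $|E|\le2/\sqrt3$.

Since $\cos(n\omega(s))$ is a polynomial of degree $|n|$ in $\cos s$, we have $z_{n,j}=0$ for $|j|>|n|$. The function $\omega''(s)=3(3+\sin^2s)^{-3/2}\cos s$ has only simple zeros. Van der Corput's lemma [12, Chapter VIII] bounds the integral of $e^{i\psi}$ over an interval by $C_k\nu^{-1/k}$ when $|\psi^{(k)}|\ge\nu$ there and $k\ge2$. Apply it to $\psi(s)=n\omega(s)\pm js$, with $k=2$ or $3$, on finitely many fixed intervals. We get $|z_{n,j}|\le C(1+|n|)^{-1/3}$, and hence $\sum|z_{n,j}|^7<\infty$.

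The convolution $\chi=-8E*(z^7)$, where the power is pointwise, is therefore bounded and satisfies $P\chi=-8z^7$. Define
$$v_g(x)=\|\chi\|_\infty|(Px)_g|+\frac15\sum_{h\in g+S}x_h^8.$$
This function is strictly convex on $K^{g+S}$. An admissible finitely supported change $\zeta$ of $z$ changes the total cost by at least
$$\sum_g\chi_g(P\zeta)_g+8\sum_gz_g^7\zeta_g=0.$$
So $z$ and $0$ are distinct ground states, which excludes the turnpike property.

**Example 5.2.** *There is a tree of bounded degree and exponential growth which is not branching.*

Let a vertex at level $n$ of a rooted tree $\Gamma$ have two children if $n$ is a positive squarefree integer, and one child otherwise. Squarefree integers have positive density, so balls about the root grow exponentially.

Given $H$, choose $k$ with $2^k>2kH+1$. By the Chinese remainder theorem there is a periodic sequence of disjoint blocks of $(2k+1)H$ consecutive integers, none of which is squarefree. Mark the vertices in the middle $H$ levels of each block. The ball of radius $kH$ about a marked vertex is a path with $2kH+1$ points. Hence a vertex of an $H$-tree with at least $k$ generations below it is never marked.

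Deleting the marked vertices leaves components of bounded size at mutual distance greater than $H$. The levels $0,\dots,n-k$ of an $H$-tree of depth $n\ge k$ must lie in one such component, so $n$ is bounded. Thus Theorem 1.4(i) applies to $\Gamma$.
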